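# A Sharp Speedup Threshold for the Uniform-in-time Fluid Limit of Entanglement-assisted Networks with Monotone Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elsayed, Izyumtseva, KhudaBukhsh and Rizk proved a Functional Law of Large Numbers (FLLN), on bounded time intervals, for a message queue assisted by a fast queue of Bell pairs. We study how far it extends in time when $d$ users share $K$ entanglement queues, assuming monotone $C^1$ rates and a load condition. The FLLN is uniform in time if $K=1$, if $d\le2$, or if every assisted service rate per pair is at least half of the classical rate. None of these three bounds can be relaxed. We construct a network with three users and two entanglement queues and, for every $M<1/2$, a network with speedup at least $M$, each of which has exactly one fluid equilibrium. A neighbourhood of that equilibrium has exponentially small stationary probability, and there is no initial state from which the FLLN is uniform in time.

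## 1. Introduction

Bell pairs can accelerate the transmission of classical messages, but they decay quickly. In the queueing model of [6], messages receive assisted service while pairs are available, and classical service otherwise. Averaging over the pairs gives an Ordinary Differential Equation (ODE) $\dot y=G(y)$ for the scaled backlog on bounded time intervals. The design method of [6, Section 5] goes further, and reads the steady state off the equation $G(y)=0$. The same paper proposes systems with several users, and shared or dedicated entanglement queues, as the next case to study.

We ask for which of these systems the FLLN and the design method are valid over an unbounded horizon. Throughout, a larger backlog never raises a user's arrival rate and never lowers its service rate functions. We say that a network has *speedup at least $M$* if every assisted rate per pair is at least $M$ times the classical rate of the same user.

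**Mathematical contributions.** Under the monotonicity and load assumptions (A1)–(A2) of Section 2, we prove the following.

- The FLLN is uniform in time, and the design equation is correct, if $K=1$, if $d\le2$, or if the speedup is at least $1/2$ (Theorem 1).
- Both conclusions fail for a network with $d=3$ and $K=2$, and for a ring with any prescribed speedup $M<1/2$. In these examples the design equation has a unique solution, and the stationary law gives exponentially small mass to a neighbourhood of it (Theorem 2).
- Three users and three queues can have several equilibria for every $M<1/2$. With a small speedup and regulated arrivals, they can also oscillate when all service rates are linear, as in the examples of [6] (Theorem 3).

Thus, for any $d,K\ge3$, the least speedup that guarantees a uniform-in-time FLLN is exactly $1/2$ (Corollary 1).

**Connection to existing literature on long-time averaging.** Averaging on bounded intervals is classical [10]. Our finite-horizon estimate uses the standard correction by a Poisson equation [9, 13]. Allmeier and Gast [1] obtain steady-state bounds for two-time-scale mean field models by *assuming* a globally attracting, exponentially stable equilibrium. Global attraction is the property that we have to decide here. For a single shared queue we do so with a Lyapunov function that appears to be new. For speedup $1/2$ we use the matrix measure argument of [5].

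Limit cycles are known to invalidate fixed-point approximations in other mean field models [3], and Perry and Whitt [14] found oscillations in an averaged queueing model with threshold controls. Our rings realise the classical negative feedback loop, with its secant condition [15]. The concentration of stationary laws near attractors goes back to [7]; see also [2]. The work on quantum switches in [4, 17] concerns stability and throughput under scheduling policies, without a classical channel that pairs can displace. We know of no earlier threshold or counterexample for networks built from the model of [6].

Section 2 defines the model. Section 3 proves the positive results, and Section 4 constructs the examples. Section 5 is a discussion, and Appendix A states the results that we quote.

**Notational conventions.** For $y\in\mathbb R^d$, $|y|$ is the maximum norm. For $z\in\mathbb N_0^K$, $|z|=\sum_kz_k$. Unit vectors are written $\mathbf e_i$. Constants $C$ may change from line to line and do not depend on $n$. A *P-matrix* is a square matrix whose principal minors are all positive.

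## 2. Stochastic Model

There are $d$ users and $K$ entanglement queues. We write $i\sim k$ if user $i$ has access to queue $k$. Let $nY_i^{(n)}$ be the backlog of user $i$, and let $Z_k^{(n)}$ be the number of pairs in queue $k$. In the state $(y,z)$, the transitions are as follows.

| Event | Jump | Rate |
|---|---|---|
| arrival | $y\to y+\mathbf e_i/n$ | $n\,a_i(y_i)$ |
| classical service | $y\to y-\mathbf e_i/n$ | $n\,c_i(y_i)\,I_i(z)$ |
| assisted service, $i\sim k$ | $(y,z)\to(y-\mathbf e_i/n,\,z-\mathbf e_k)$ | $n\,b_{ik}(y_i)z_k$ |
| generation | $z\to z+\mathbf e_k$ | $n\lambda_k$ |
| expiry | $z\to z-\mathbf e_k$ | $n\mu_kz_k$ |

Here $\lambda_k,\mu_k>0$, and $I_i(z)$ is the indicator that $z_k=0$ for all $k\sim i$. For $d=K=1$ this is the model of [6], with $(a,c,b)=(r_1,r_3,r_4)$. Set $\rho_i=\sum_{k\sim i}\lambda_k/\mu_k$. By a *network* we always mean one that satisfies two assumptions.

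**(A1)** The functions $a_i,c_i,b_{ik}:\mathbb R_+\to\mathbb R_+$ are $C^1$. Each $a_i$ is nonincreasing, with $a_i(0)>0$. The functions $c_i$ and $b_{ik}$ are nondecreasing and vanish at $0$, and $c_i'+\sum_{k\sim i}b_{ik}'>0$.

**(A2)** There is an $R$ such that, for each $i$, either $a_i(R)=0$ or $a_i(R)<e^{-\rho_i}c_i(R)$.

Both numerical examples of [6] satisfy these assumptions. The speedup is at least $M$ if $b_{ik}\ge Mc_i$ whenever $i\sim k$. Define

$$B_k=\mu_k+\sum_{i\sim k}b_{ik}(y_i),\qquad m_k=\frac{\lambda_k}{B_k},\qquad u_i=\sum_{k\sim i}m_k,\qquad \tilde c_i=c_i(y_i)e^{-u_i}.$$

With $y$ frozen, the entanglement queues are independent $M/M/\infty$ queues with arrival rates $\lambda_k$ and service rates $B_k$. Let $\mathcal B_y$ be their generator. Their stationary laws are Poisson with means $m_k$, so the averaged ODE is

$$\dot y_i=G_i(y):=a_i(y_i)-\tilde c_i-\sum_{k\sim i}b_{ik}(y_i)m_k. \tag{1}$$

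Let $\varphi_t$ denote its flow. We have $G_i>0$ if $y_i=0$, and $G_i<0$ if $y_i\ge R$. Hence every box $[0,R']^d$ with $R'\ge R$ is forward invariant. Moreover, $-G$ has degree one on such a box, so $G$ has a zero.

Put $\alpha_j=-a_j'+c_j'e^{-u_j}\ge0$ and $w_{jk}=b_{jk}'m_k\ge0$. Since $\partial m_k/\partial y_j=-w_{jk}/B_k$, the Jacobian of $G$ is

$$J_{ij}=-\delta_{ij}\Big(\alpha_j+\sum_{k\sim j}w_{jk}\Big)+\sum_{k\sim i,\;k\sim j}\frac{(b_{ik}-\tilde c_i)\,w_{jk}}{B_k}. \tag{2}$$

By (A1),

$$\gamma_j:=\alpha_j+\sum_{k\sim j}w_{jk}\,\mu_k/B_k>0. \tag{3}$$

"Starting from $y_0$" means starting in the state $(\lfloor ny_0\rfloor/n,\,0)$. We call the FLLN *uniform in time from $y_0$* if, for every $\delta>0$,

$$\lim_{n\to\infty}\ \sup_{t\ge0}\ \mathsf P\big(|Y^{(n)}(t)-\varphi_t(y_0)|>\delta\big)=0.$$

We write $\mathcal L_n$ for the generator of the chain, and drop the superscript $(n)$ from now on.

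## 3. Functional Law of Large Numbers on an Unbounded Horizon

The first three lemmas hold for every network.

**Lemma 1.**

(a) *For each $n$, the chain converges in total variation, from every state, to a unique stationary law $\Pi_n$.*

(b) *We have $\mathsf E_{y,z}e^{|Z(t)|}\le C+e^{|z|}$ for all $t$, and $\int e^{|z|}\,d\Pi_n\le C$. Also,*
$$\mathsf P_{y,z}\Big(\sup_{t\le T}|Z(t)|\ge r\Big)\le(e^{|z|}+CnT)e^{-r}.$$

(c) *If $R'\ge\max(R,|y_0|)$ and the chain starts from $y_0$, then $\sup_t\mathsf P(|Y(t)|>R'+1)\to0$.*

*Proof of Lemma 1.* Keep each consumed pair as a ghost until it expires. This gives autonomous $M/M/\infty$ queues $\bar Z_k\ge Z_k$.

Let $\bar X_i$ be a single-server queue, initially empty, with arrival rate $na_i(R')$ and service rate $nc_i(R')I_i(\bar Z)$. Monotonicity and thinning give a coupling with $nY_i\le\lceil nR'\rceil+\bar X_i$ at all times. After time is rescaled by $n$, the law of $(\bar X_i,\bar Z)$ does not depend on $n$.

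By (A2) and Loynes's theorem, the family $\{\bar X_i(t)\}_{t\ge0}$ is tight when $\bar Z$ is stationary. The stationary law of $\bar Z$ charges every state, so tightness also holds from any fixed state. This proves (c). It also shows that, for fixed $n$, the laws of $(Y(t),Z(t))$ are tight. Every state leads to the empty state, and (a) follows.

For $f=e^{|z|}$ there are constants $C_0,C_1>0$ with

$$\mathcal L_nf\le n(C_0-C_1|z|)f\le n(C-f). \tag{4}$$

Dynkin's formula, Fatou's lemma and optional stopping now give (b). ∎

**Lemma 2.** *Given $T,\delta,R'>0$, there is $\kappa>0$ such that, for large $n$ and all states with $|y|\le R'$ and $|z|\le\kappa n$,*

$$\mathsf P_{y,z}\Big(\sup_{t\le T}|Y(t)-\varphi_t(y)|>\delta\Big)\le e^{-\kappa n}.$$

*Proof of Lemma 2.* We may assume $R'\ge R$ and $\delta<1$.

**The Poisson equation.** The probability that the frozen queues $k\sim i$ are all empty at time $t$ is

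$$\Psi_i(t,y,z)=\prod_{k\sim i}(1-e^{-B_kt})^{z_k}\exp\big(-m_k(1-e^{-B_kt})\big).$$

Define

$$F_i(y,z)=-c_i(y_i)\int_0^\infty(\Psi_i-e^{-u_i})\,dt-\sum_{k\sim i}\frac{b_{ik}(y_i)z_k}{B_k}.$$

Let $\underline\mu=\min_k\mu_k$. The integrand and its derivative in each $B_k$ are $O((1+|z|)(1+t)e^{-\underline\mu t})$. Changing $z_k$ by one changes the integrand by at most $e^{-\underline\mu t}$. Hence, for $|y|\le R'+2$,

$$|F|+|\partial_yF|\le C(1+|z|),\qquad |F(y,z+\mathbf e_k)-F(y,z)|\le C. \tag{5}$$

The backward equation $\mathcal B_y\Psi_i=\partial_t\Psi_i$ gives

$$\mathcal B_yF_i=c_iI_i-\tilde c_i+\sum_{k\sim i}b_{ik}(z_k-m_k).$$

Together with (5), this yields

$$\mathcal L_n(y+F/n)=G(y)+O\big((1+|z|)^2/n\big). \tag{6}$$

**The error estimate.** Fix $\eta\in(0,1)$, and suppose $|z|\le\eta n/2$ and $n\ge1/\eta$. Constants below do not depend on $\eta$. Let $\tau$ be the first time $t$ at which

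$$|Y(t)|>R'+1,\qquad\text{or}\qquad |Z(t)|\ge\eta n,\qquad\text{or}\qquad C_1\int_0^t|Z|\,ds\ge C_0T+2.$$

By Lemma 1(b), the probability that the second condition is met before time $T$ is exponentially small in $n$. The same holds for the third, because (4) makes

$$\exp\Big(|Z(t)|-|z|+n\int_0^t(C_1|Z|-C_0)\,ds\Big)$$

a supermartingale.

Let $N$ be the martingale part of $Y+F(Y,Z)/n$, stopped at $\tau\wedge T$. By (5) its jumps are at most $C/n$. The total jump rate is at most $Cn(1+|Z|)$, so each coordinate of $N$ has predictable variation at most $C/n$. Bernstein's inequality gives $\mathsf P(\sup|N|\ge\eta)\le2d\,e^{-\eta^2n/C}$.

Up to time $\tau\wedge T$, both $F/n$ and the integrated remainder in (6) are at most $C\eta$. Outside the exceptional events, Grönwall's inequality therefore gives $|Y(t)-\varphi_t(y)|\le C\eta$ for $t\le\tau\wedge T$. Choose $\eta$ with $C\eta<\delta$. Then the first condition is not met either, so $\tau>T$. ∎

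**Remark 1.** We do not use the formula for $F$ in [6, Lemma 2]. In the notation of that paper, a function $u_1\mathsf 1_{\{0\}}(y_2)+u_2y_2$ solves the Poisson equation at all $y_2\ge2$ only if $u_2=r_4/(r_4+\mu)$ and $r_3e^{-m}=0$. That formula therefore does not apply when $r_3>0$.

**Lemma 3.** *Let $A$ be an asymptotically stable equilibrium or periodic orbit of (1), and let $\delta>0$. There is $\kappa_0>0$ with the following property. For every compact subset $S$ of the basin of $A$, there are $T,\kappa>0$ such that*

$$\mathsf P_{y,z}\big(\operatorname{dist}(Y(t),A)\le\delta\ \text{ for all }t\in[T,e^{\kappa_0n}]\big)\ge1-e^{-\kappa n}$$

*for large $n$ and all states with $y\in S$ and $|z|\le\sqrt n$.*

*Proof of Lemma 3.* Choose $\delta'<\delta/2$ so that the closed $\delta'$-neighbourhood $\mathcal N$ of $A$ lies in the basin, and orbits from $\mathcal N$ stay within $\delta/2$ of $A$. Compact subsets of the basin are attracted uniformly. So there are $T_0$ and $T$ such that $\varphi_{T_0}(\mathcal N)$ and $\varphi_T(S)$ lie within $\delta'/2$ of $A$.

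Lemma 2, with horizon $T_0$ and accuracy $\delta'/2$, provides a constant $\kappa_1$ that does not depend on $S$. Consider a time window of length $T_0$ that starts with $Y\in\mathcal N$ and $|Z|\le\kappa_1n$. Except with probability $e^{-\kappa_1n}$, the process $Y$ stays within $\delta$ of $A$ during the window and ends it in $\mathcal N$. By Lemma 1(b), at any fixed time $\mathsf P(|Z|>\kappa_1n)\le(C+e^{\sqrt n})e^{-\kappa_1n}$.

Take $\kappa_0=\kappa_1/2$. Apply Lemma 2 once on $[0,T]$, and take a union bound over the subsequent windows. ∎

**Theorem 1 (Uniform-in-time FLLN).** *Assume (A1), (A2), and one of the following:*

(i) *$K=1$;*

(ii) *$d\le2$;*

(iii) *the speedup is at least $1/2$.*

*Then $G$ has a unique zero $y^*$, which is globally asymptotically stable. The FLLN is uniform in time from every $y_0$, and the law of $Y$ under $\Pi_n$ converges to the point mass at $y^*$. Moreover, for each $y_0$ and $\delta>0$ there is $\kappa>0$ such that, for large $n$,*

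$$\mathsf P\Big(\sup_{t\le e^{\kappa n}}|Y(t)-\varphi_t(y_0)|>\delta\Big)\le e^{-\kappa n}. \tag{7}$$

*Proof of Theorem 1.* We first prove global asymptotic stability in each case, working in an invariant box.

**Speedup at least one half.** Here $0\le\tilde c_i\le2b_{ik}$, so $|b_{ik}-\tilde c_i|\le b_{ik}$. Since $\sum_{i\sim k}b_{ik}=B_k-\mu_k$, equations (2) and (3) give

$$J_{jj}+\sum_{i\ne j}|J_{ij}|\le-\gamma_j<0.$$

The flow therefore contracts $\ell^1$-distances exponentially on the box.

**At most two users.** If $d=1$, then $J\le-\gamma_1<0$. For $d=2$, let the following sums run over the queues shared by both users:

$$p_j=\sum_k\frac{w_{jk}}{B_k},\qquad q_1=\sum_k\frac{w_{1k}b_{2k}}{B_k},\qquad q_2=\sum_k\frac{w_{2k}b_{1k}}{B_k}.$$

By (2) and (3),

$$-J_{jj}>q_j+p_j\tilde c_j,\qquad J_{21}=q_1-p_1\tilde c_2,\qquad J_{12}=q_2-p_2\tilde c_1.$$

Hence $J_{12}J_{21}\le q_1q_2+p_1p_2\tilde c_1\tilde c_2<J_{11}J_{22}$, and $-J$ is a P-matrix everywhere. By the Gale–Nikaido theorem the zero of $G$ is unique. It is a sink, since $\operatorname{tr}J<0<\det J$. The negative divergence excludes periodic orbits, so the Poincaré–Bendixson theorem gives global attraction.

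**One entanglement queue.** Users without access to the queue decouple and fall under the case $d=1$, so we omit them. Drop the index $k$, and put $\theta=e^{-m}$ and $s_i=b_i(y_i)m$. Stars denote values at a zero $y^*$ of $G$. Set $p=\theta-\theta^*$ and $q_i=s_i-s_i^*$. Since $\sum_is_i=\lambda-\mu m$,

$$\dot y_i=-h_i-c_i^*p-q_i,\qquad \sum_iq_i=-\mu(m-m^*), \tag{8}$$

where $h_i=(c_i-c_i^*)\theta-(a_i-a_i^*)$ satisfies $h_i\,(y_i-y_i^*)\ge0$.

For $x\ge0$, consider

$$\Delta_x(\eta)=b_i(x)\eta-s_i^*-c_i^*(e^{-\eta}-\theta^*),\qquad\eta\ge0.$$

This function is negative at $0$, and it is strictly increasing or constant. Let $\hat m_i(x)$ be its root, with $\hat m_i(x)=\infty$ if it has none. Define

$$\phi_i(x)=e^{-\hat m_i(x)}-\theta^*,\qquad V(y)=\sum_i\int_{y_i^*}^{y_i}\phi_i(x)\,dx.$$

The function $\phi_i$ is nondecreasing and bounded by $1$ in modulus. Since $\Delta_x(m^*)=(b_i(x)-b_i^*)m^*$, we have $\phi_i(x)(x-y_i^*)\ge0$. Thus $0\le V(y)\le d\,|y-y^*|$.

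We claim that, with $\phi_i=\phi_i(y_i)$,

$$(q_i-c_i^*\phi_i)(p-\phi_i)\le0. \tag{9}$$

If the root exists, the product equals $b_i(y_i)(m-\hat m_i)(e^{-m}-e^{-\hat m_i})$, which is nonpositive. Otherwise $b_i(y_i)=0$, the first factor equals $\lim_{\eta\to\infty}\Delta_{y_i}(\eta)\le0$, and the second equals $\theta>0$. This proves (9).

Expanding (9) and using $\phi_ih_i\ge0$ in (8), we obtain

$$\phi_i\dot y_i\le-pq_i-c_i^*\phi_i^2\le-pq_i.$$

Now sum over $i$. For almost every $t$,

$$\frac{d}{dt}V(y(t))\le\mu(\theta-\theta^*)(m-m^*)\le-\mu e^{-\lambda/\mu}(m-m^*)^2.$$

Hence $\int_0^\infty(m-m^*)^2\,dt\le C|y(0)-y^*|$. On the box, $t\mapsto m(y(t))$ is uniformly Lipschitz. It follows that $m\to m^*$ and $\sup_t|m-m^*|\le C|y(0)-y^*|^{1/3}$.

By (A1), the function $a_i-c_i\theta^*-b_im^*$ has derivative at most some $-\gamma<0$ on the box. Therefore, almost everywhere,

$$\frac{d}{dt}|y_i-y_i^*|\le-\gamma|y_i-y_i^*|+C|m-m^*|.$$

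This gives both stability and global attraction.

**The stochastic statements.** Let $R'=\max(R,|y_0|)$. Apply Lemma 3 with $A=\{y^*\}$, $S=[0,R'+1]^d$ and accuracy $\delta/2$. Enlarge $T$ so that $|\varphi_t(y_0)-y^*|\le\delta/2$ for $t\ge T$. Lemma 2 covers the interval $[0,T]$, and (7) follows.

For $t\ge T$, Lemma 1 shows that the state at time $t-T$ lies in $S\times\{|z|\le\sqrt n\}$ with probability tending to one, uniformly in $t$. Applying Lemma 3 from that state gives uniformity in time. Letting $t\to\infty$ gives the statement about $\Pi_n$. ∎

## 4. Networks in which the Steady-state Approximation Fails

The next two lemmas reduce the construction of counterexamples to linear algebra.

**Lemma 4.** *Fix smooth service rates satisfying (A1), the constants $\lambda_k,\mu_k$, and a point $y^*\in(0,\infty)^d$. Let $J^0$ be the matrix (2) at $y^*$ with all $a_j'=0$. Suppose that $J^0$ has simple eigenvalues $\sigma_0\pm\mathrm i\omega$ with $\sigma_0,\omega>0$, and that its other eigenvalues have smaller real parts.*

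*Then there are smooth, nonincreasing, compactly supported arrival rates such that $G(y^*)=0$, and $y^*$ lies in the closure of the basin of an asymptotically stable periodic orbit. Only the values of $a_i$ in an arbitrarily small neighbourhood of $y_i^*$ are prescribed.*

*Proof of Lemma 4.* Let $J^0q=(\sigma_0+\mathrm i\omega)q$ and $(J^0)^{\top}p=(\sigma_0-\mathrm i\omega)p$, normalised by $\sum_i\bar p_iq_i=1$. Choose $j$ with $\operatorname{Re}(\bar p_jq_j)>0$. Near $y_i^*$, set

$$a_i(x)=a_i^*-\sigma(x-y_i^*)-\beta\,\delta_{ij}(x-y_i^*)^3,$$

where $a_i^*>0$ is the value that makes $G_i(y^*)=0$.

The Jacobian at $y^*$ is $J^0-\sigma I$. At $\sigma=\sigma_0$ a simple pair of eigenvalues crosses the imaginary axis with nonzero speed, while the other eigenvalues lie in the open left half-plane. By (12) in Appendix A, the first Lyapunov coefficient is

$$\ell_1(\beta)=\ell_1(0)-\frac{3\beta}{\omega}|q_j|^2\operatorname{Re}(\bar p_jq_j).$$

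Fix $\beta>0$ so large that $\ell_1(\beta)<0$. For $\sigma$ slightly below $\sigma_0$, the Hopf theorem gives the required orbit in an arbitrarily small neighbourhood of $y^*$. The $a_i$ are positive and decreasing there, so they extend as stated. ∎

**Lemma 5.** *Let $y^*$ be a zero of $G$ with $c_i(y_i^*)>0$ for all $i$. Suppose that $y^*$ lies in the closure of the basin of an asymptotically stable periodic orbit $A$. Then there are $r,\kappa>0$ such that $\Pi_n(|y-y^*|\le r)\le e^{-\kappa n}$ for large $n$.*

*Proof of Lemma 5.* Let $\delta=\operatorname{dist}(y^*,A)/3$, and take $\kappa_0$ from Lemma 3. Write $U_r=\{|y-y^*|\le r\}$.

For some $r_0<\delta$, all $a_i$ and $c_i$ are bounded away from zero on $U_{r_0}$. There the total jump rate lies between $n\lambda_1$ and $Cn(1+|z|)$. Hence there is $p\in(0,1)$ with two properties on $U_{r_0}$:

- if $z\ne0$, the next jump is an expiry with probability at least $p$;
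- if $z=0$, each of the moves $y\to y\pm\mathbf e_i/n$ has probability at least $p$.

Choose $r\le r_0$ with $(2d+1)r\le\lambda_1/2$ and $p^{(2d+1)r}\ge e^{-\kappa_0/2}$. Choose a closed ball $S\subset U_r$ in the basin of $A$ and, for large $n$, a lattice point $x_n\in S$.

From any state in $D_n=U_r\times\{|z|\le rn\}$, at most $(2d+1)rn$ of these moves lead to $(x_n,0)$ without leaving $U_r$. Given such a sequence of moves, its expected duration is at most $1/2$. So $(x_n,0)$ is reached by time $1$ with probability at least $\frac12e^{-\kappa_0n/2}$. By Lemma 3, there is a $T$ such that, with probability at least $\frac14e^{-\kappa_0n/2}$, the process $Y$ avoids $U_r$ throughout $[T+1,e^{\kappa_0n}]$.

Now run the stationary chain. For integers $0\le j\le e^{\kappa_0n}$, let $E_j$ be the event that the state at time $j$ is in $D_n$ and $Y$ avoids $U_r$ throughout $[j+T+1,\,j+e^{\kappa_0n}]$. Two of these events cannot both occur if their indices differ by at least $T+1$. Thus at most $T+2$ of them occur, and

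$$e^{\kappa_0n}\cdot\tfrac14e^{-\kappa_0n/2}\,\Pi_n(D_n)\le\sum_j\mathsf P(E_j)\le T+2.$$

Finally, $\Pi_n(|z|>rn)\le Ce^{-rn}$ by Lemma 1(b). ∎

**Theorem 2 (Oscillating networks).** *There is a network satisfying (A1) and (A2), with smooth Lipschitz rates, of each of the following types.*

(a) *$d=3$ and $K=2$.*

(b) *$d=K$ and speedup at least $M$, for any $M\in(0,1/2)$ and any $d\ge3$ with $\cos^d(\pi/d)>M/(1-M)$. Every sufficiently large $d$ satisfies this inequality.*

*In these networks $G$ has exactly one zero $y^*$, and (1) has an asymptotically stable periodic orbit. There are $r,\kappa>0$ such that, for large $n$,*

$$\Pi_n(|y-y^*|\le r)\le e^{-\kappa n}.$$

*For every initial state $y_0$, including the empty one, there is $\delta>0$ such that*

$$\liminf_{n\to\infty}\ \sup_{t\ge0}\ \mathsf P\big(|Y(t)-\varphi_t(y_0)|>\delta\big)\ge\tfrac12. \tag{10}$$

*Proof of Theorem 2.*

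**A common template.** Let $\chi$ be smooth and nondecreasing, with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. Give each user $i$ one *active* queue $k(i)\sim i$. For positive constants $c_i^*$ and $b_{ik}^*$, set

$$c_i=c_i^*\chi,\qquad b_{ik}=b_{ik}^*\chi\quad(k\ne k(i)),\qquad b_{i,k(i)}=\tfrac12b_{i,k(i)}^*(\chi+\psi_i).$$

Here $\psi_i$ is smooth with a bounded positive derivative, $\psi_i(0)=0$ and $\psi_i(2)=1$. Let $y^*=(2,\dots,2)$.

On $[1,\infty)^d$, formula (2) becomes

$$-J=\operatorname{diag}(-a_j')+PW,\qquad P_{ij}=\delta_{ij}+\mathsf 1_{\{i\sim k(j)\}}\frac{\tilde c_i-b_{i,k(j)}}{B_{k(j)}},$$

with $W=\operatorname{diag}(w_{j,k(j)})$ positive. The matrix $P(y^*)$ does not depend on the slopes $\psi_j'(2)$. By choosing these slopes, we can make $W(y^*)$ any positive diagonal matrix.

It suffices to arrange two things:

1. $P(y)$ is a P-matrix for all $y\in[1,\infty)^d$;
2. $J^0=-P(y^*)W(y^*)$ satisfies the spectral hypothesis of Lemma 4.

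Indeed, take the arrival rates from Lemma 4, extended so that $a_i(1)>c_i^*+\sum_k\lambda_k$. Since $b_{ik}m_k\le\lambda_k$, we have $G_i>0$ whenever $y_i\le1$. So all zeros lie in $[1,R]^d$. On that box $-J$ is a P-matrix, because the property survives positive scaling of columns and addition of a nonnegative diagonal matrix. By the Gale–Nikaido theorem, $y^*$ is the only zero. Lemma 5 then gives the bound on $\Pi_n$.

Below, $\epsilon$ is a small positive constant, fixed before $n\to\infty$. In both constructions we take $\mu_k=\epsilon^2$ and $\lambda_k=\epsilon^3$. Each user has at most two queues, so $u_i\le2\epsilon$ everywhere.

**Three users and two queues.** User 1 has access to queue 1, and users 2 and 3 have access to both queues. Let $k(1)=k(2)=1$ and $k(3)=2$, and take

$$b_{11}^*=b_{22}^*=1,\qquad c_3^*=\epsilon,\qquad c_1^*=c_2^*=b_{21}^*=b_{31}^*=b_{32}^*=\epsilon^2.$$

With $\xi_i=(\tilde c_i-b_{i1})/B_1$ and $\zeta_i=(\tilde c_i-b_{i2})/B_2$,

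$$P=\begin{pmatrix}1+\xi_1&\xi_1&0\\ \xi_2&1+\xi_2&\zeta_2\\ \xi_3&\xi_3&1+\zeta_3\end{pmatrix}.$$

The diagonal entries and $1+\xi_1+\xi_2$ are positive, since $B_1>b_{11}+b_{21}$ and $B_2>b_{32}$. For small $\epsilon$ we also have $\zeta_2<0<\xi_3$ throughout $[1,\infty)^3$. The principal minors of orders two and three are

$$1+\xi_1+\xi_2,\qquad (1+\xi_1)(1+\zeta_3),\qquad (1+\xi_2)(1+\zeta_3)-\xi_3\zeta_2,\qquad (1+\xi_1+\xi_2)(1+\zeta_3)-\xi_3\zeta_2.$$

All are positive, which proves condition 1.

At $y^*$, both $1+\xi_1$ and $\xi_2$ are $O(\epsilon^2)$, while $\xi_3=\epsilon+O(\epsilon^2)$, $\zeta_2\to-1$ and $\zeta_3\to0$. Choose $W(y^*)=\operatorname{diag}(12/\epsilon,1,1)$. As $\epsilon\to0$,

$$-J^0\longrightarrow\begin{pmatrix}0&-1&0\\0&1&-1\\12&0&1\end{pmatrix}.$$

The characteristic polynomial of $J^0$ therefore tends to

$$s(s+1)^2+12=(s+3)(s^2-s+4).$$

Its roots are $-3$ and $(1\pm\mathrm i\sqrt{15})/2$, so condition 2 holds for small $\epsilon$.

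**The ring.** With indices modulo $d$, user $i$ has access to queues $i$ and $i-1$, and $k(i)=i$. The only nonzero entries of $P$ are $P_{ii}>0$ and $P_{i+1,i}=-g_iP_{ii}$, where

$$g_i=\frac{b_{i+1,i}-\tilde c_{i+1}}{\mu_i+b_{i+1,i}+\tilde c_i}. \tag{11}$$

Every proper principal minor is a product of diagonal entries, and

$$\det P=\Big(1-\prod_ig_i\Big)\prod_iP_{ii}.$$

Take $c_1^*=\epsilon$, $c_i^*=\epsilon^2$ for $i\ge2$, $b_{1d}^*=M\epsilon$, and all other $b_{ik}^*=1$. Then $b_{1d}=Mc_1$, and every other assisted rate is at least $\chi/2$. So the speedup is at least $M$.

For small $\epsilon$ we have $e^{-2\epsilon}>M$. Hence $g_d<0<g_i$ for $i<d$, throughout $[1,\infty)^d$. This proves condition 1.

As $\epsilon\to0$, we have $g_i\to1$ for $i<d$, and $g_d\to-(1-M)/M$. Put $g=-\prod_ig_i(y^*)$, and choose $W(y^*)=\operatorname{diag}(1/P_{ii})$. The characteristic polynomial of $J^0$ is $(s+1)^d+g$. Its rightmost roots are the simple pair

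$$-1+g^{1/d}e^{\pm\mathrm i\pi/d}.$$

Their real part is positive exactly when $g\cos^d(\pi/d)>1$. By the hypothesis on $d$, this holds for small $\epsilon$, which proves condition 2.

**Failure of uniformity.** Fix $y_0$. If $\varphi_t(y_0)$ converges, its limit is $y^*$. By Lemma 1(a), the supremum in (10) with $\delta=r/2$ is then at least $1-e^{-\kappa n}$.

Otherwise the bounded orbit has two distinct limit points $x$ and $x'$. Put $\delta=|x-x'|/5$. For each $n$, one of the closed balls of radius $2\delta$ about $x$ and $x'$ has $\Pi_n$-probability at most $1/2$. Letting $t\to\infty$ along times at which $\varphi_t(y_0)$ approaches the centre of that ball gives (10). ∎

The rings in Theorem 2 grow as $M\uparrow1/2$, and their classical rates saturate. Neither feature is needed for uniformity to fail from some initial state.

**Theorem 3 (Three users and three queues).** *The following networks exist with $d=K=3$. In each, the FLLN is not uniform in time from some initial state.*

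(a) *For every $M\in(0,1/2)$, a network with speedup at least $M$ in which $G$ has more than one zero.*

(b) *A network in which all $c_i$ and $b_{ik}$ are linear and (1) has an asymptotically stable periodic orbit.*

*Proof of Theorem 3.* Both networks have the access pattern of the ring.

**Several equilibria.** Use the template with

$$b_{ii}^*=b_{32}^*=1,\qquad c_1^*=\epsilon^2,\quad b_{13}^*=M\epsilon^2,\qquad c_2^*=\epsilon,\quad b_{21}^*=M\epsilon,\qquad c_3^*=\mu_k=\epsilon^3,\quad\lambda_k=\epsilon^4.$$

The speedup is at least $M$, and again $u_i\le2\epsilon$. By (11), $g_2\to1$ and $g_1,g_3\to-(1-M)/M$ as $\epsilon\to0$. Thus $g_1g_2g_3>1$ and $\det P(y^*)<0$ for small $\epsilon$.

Choose smooth, nonincreasing, compactly supported $a_i$, constant near $2$, with $G(y^*)=0$. Then $y^*$ is a nondegenerate zero of $-G$ of index $-1$. The degree of $-G$ is one, so there is another zero.

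**Linear rates.** Let $c_i(x)=c_i^*x/y_i^*$ and $b_{ik}(x)=b_{ik}^*x/y_i^*$, with $y^*$ to be chosen. By (2), $J^0=-Q\operatorname{diag}(1/y_j^*)$, where

$$Q_{ij}=\delta_{ij}\Big(\tilde c_i+\sum_{k\sim i}b_{ik}^*m_k\Big)+\sum_{k\sim i,\;k\sim j}\frac{(\tilde c_i-b_{ik}^*)\,b_{jk}^*m_k}{B_k}.$$

Here $\tilde c_i$, $m_k$ and $B_k$ are evaluated at $y^*$, so $Q$ does not depend on the choice of $y^*$. Take

$$b_{ii}^*=c_1^*=1,\qquad b_{21}^*=\epsilon,\qquad b_{32}^*=\epsilon^2,\qquad b_{13}^*=c_2^*=c_3^*=\mu_k=\epsilon^3,$$

and choose the $\lambda_k$ so that $(m_1,m_2,m_3)=(1,1,18)$. The three rows of $Q$ are then

$$e^{-19}(2,0,18)+O(\epsilon),\qquad \epsilon(-1,1,0)+O(\epsilon^2),\qquad \epsilon^2(0,-1,1)+O(\epsilon^3).$$

With $y_j^*=Q_{jj}$, the matrix $J^0$ is similar to $-\operatorname{diag}(1/Q_{ii})\,Q$. Its characteristic polynomial therefore tends to $(s+1)^3+9$. Since $9\cos^3(\pi/3)>1$, Lemma 4 applies for small $\epsilon$.

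**Failure of uniformity.** Apply the two-ball argument from the proof of Theorem 2. In (b), use it for an initial state on the periodic orbit. In (a), it shows that the FLLN cannot be uniform in time from both zeros. ∎

**Corollary 1 (Sharp threshold).** *Let $d,K\ge3$ and $M>0$. The following are equivalent:*

- *in every network with $d$ users, $K$ queues and speedup at least $M$, the FLLN is uniform in time from every initial state;*
- *$M\ge1/2$.*

*Proof of Corollary 1.* Combine Theorem 1(iii) with Theorem 3(a), adding isolated users and queues to the latter example. ∎

## 5. Discussion

**The meaning of the threshold.** A unit increase in the mean number of pairs $m_k$ adds $b_{ik}$ to the assisted throughput of user $i$, and removes $\tilde c_i$ from its classical throughput. The net effect is at most $b_{ik}$ in modulus precisely when $\tilde c_i\le2b_{ik}$. Beyond that point, a shared queue can amplify a disturbance as it passes from one user to the next. The ring shows that one such link is enough.

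**Notes on system design.** Under (A1) and (A2), the design equation of [6] is justified in every topology if a pair serves at least half as fast as the classical channel. It is also justified, at any speedup, for any number of users sharing one queue. As noted in [6], purification can lower the service rate per pair. If this takes the speedup below $1/2$, uniqueness of the solution of $G=0$ no longer validates the prediction.

**Scope of the examples.** The threshold is a worst-case statement, and a particular network below it may still converge. Our examples use widely separated parameters and regulated arrivals. Their cycles have a small amplitude, which does not depend on $n$. We do not determine the exact speedup threshold for $K=2$, or for the subclass of linear service rates.

## Appendix A. Additional mathematical details

We use the following published results.

**Loynes's theorem [12].** Consider a single-server queue driven by jointly stationary ergodic streams of arrivals and potential services. If the arrival intensity is smaller than the service intensity, then the queue lengths, started from zero, are tight over time.

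**Bernstein's inequality [16, Lemma 2.1].** Let $N$ be a real martingale with $N(0)=0$, jumps bounded by $h$, and predictable variation at most $v$. Then
$$\mathsf P(\sup|N|\ge x)\le2\exp\Big(-\frac{x^2}{2(v+hx)}\Big).$$

**The Gale–Nikaido theorem [8].** A $C^1$ map on a closed box in $\mathbb R^d$ is injective if its Jacobian is a P-matrix at every point.

**The Hopf theorem [11, Chapters 3 and 5].** Let $\dot v=f(v,\sigma)$ be smooth, with $f(0,\sigma)=0$. Suppose that at $\sigma_0$ a simple pair of eigenvalues $\pm\mathrm i\omega$ of $L=D_vf(0,\sigma_0)$ crosses the imaginary axis with nonzero speed, and that all other eigenvalues have negative real part. Let $Lq=\mathrm i\omega q$, $L^\top p=-\mathrm i\omega p$ and $\sum_i\bar p_iq_i=1$. The first Lyapunov coefficient has the form

$$\ell_1=\frac1{2\omega}\operatorname{Re}\sum_i\bar p_i\,D_v^3f_i(0,\sigma_0)[q,q,\bar q]+\ell_1', \tag{12}$$

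where $\ell_1'$ depends only on the first two derivatives of $f(\cdot,\sigma_0)$ at $0$.

Suppose $\ell_1<0$. For $\sigma$ near $\sigma_0$ on the unstable side, there is an asymptotically stable periodic orbit on a two-dimensional centre manifold, and it shrinks to $0$ as $\sigma\to\sigma_0$. It attracts every point of that manifold, other than $0$, which it encloses.
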